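# Demand Response with Exact Balance: The Limits of Randomized Auctions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Randomization has produced truthful approximation schemes for packing problems, and truthful demand response auctions whose error is additive in the largest bid. This work shows that it cannot produce an efficient multiplicative guarantee when supply must match demand exactly. We study a grid that buys exactly $D$ units from two agents with arbitrary nondecreasing cost curves. Without incentives, a $(1+\epsilon)$-optimal dispatch takes communication polynomial in $\log D$, $1/\epsilon$ and the bit length of the costs. We prove that every auction that is truthful in expectation and has a finite approximation ratio $\rho$ on all rational cost curves must exchange $\Omega(\sqrt{D/\log(\rho D)})$ bits, even on instances whose costs are $O(\log(\rho D))$-bit integers. The exponent is tight: a universally truthful auction achieves ratio $1+\epsilon$ with $O(\sqrt{\beta D/\epsilon})$ expected value queries on $\beta$-bit integer costs. The key technique is a kink inequality, which holds for all truthful-in-expectation auctions with finite ratio in this model.**

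## I. Introduction

In a demand response auction, a power grid pays its large customers to close a gap between supply and demand. The auction should be truthful, should run fast, and should keep the social cost close to the optimum. Zhou, Li, Wu and Chen [1] pursued these goals by combining smoothed analysis with a maximal-in-distributional-range (MIDR) lottery. Their auction is truthful in expectation, and its expected cost exceeds the optimum by at most $\epsilon$ times the largest bid. This is a multiplicative guarantee when the spread of the bids is bounded.

It is natural to ask whether a better use of randomization removes the dependence on the spread, and whether it can do so for expressive bids such as full cost curves. MIDR auctions cannot [2]. They are, however, only one family of truthful auctions. For selling identical units, randomization has already overcome both the limits of deterministic VCG-based auctions and a lower bound for deterministic auctions that allocate every unit [3], [4].

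We settle the question for two agents under *exact balance*: the grid buys exactly $D$ units and cannot dispose of a surplus. This models a grid in which over-supply, like under-supply, is an imbalance. As usual in multi-unit auctions, an efficient auction must have complexity polynomial in $\log D$.

**First**, we prove that no efficient truthful-in-expectation auction has a bounded approximation ratio. Ratio $\rho$ requires $\Omega(\sqrt{D/\log(\rho D)})$ bits of communication (Theorem 2). This is exponential in $\log D$ even for $\rho=2^{\mathrm{poly}(\log D)}$, although the underlying problem has an elementary fully polynomial-time approximation scheme (FPTAS). The bound is unconditional. The auction must be truthful and $\rho$-approximate on all rational nondecreasing curves, but it need not be MIDR, continuous or scale-invariant.

**Second**, we show that $\sqrt D$ is the right answer, up to factors polynomial in the bit length and $1/\epsilon$. A universally truthful $(1+\epsilon)$-approximate auction attains it (Theorem 3). Thus weakening universal truthfulness to truthfulness in expectation does not change the exponent, and neither does weakening a constant ratio to a ratio polynomial in $D$.

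**Third**, for cost curves given by circuits, we rule out polynomial-time truthful-in-expectation auctions with ratio $2^{\mathrm{poly}(\log D)}$, unless NP = RP (Corollary 1).

The main obstacle is that no characterization of truthful-in-expectation auctions is available on this domain. We prove an inequality instead (Theorem 1). Plot the two agents' costs against each other as the dispatch varies. Suppose that the resulting curve has a convex kink, at which one unit is free for both agents. Then, integrated over rescalings of one bid, every truthful auction with finite ratio selects the kink at least as often as VCG does. The inequality loses nothing, so it can be summed over a very large number of tiny kinks. We hide those kinks in an instance of set disjointness.

Sec. II reviews related work and Sec. III defines the model. Sec. IV proves the kink inequality and Sec. V the lower bound. Sec. VI gives the matching auction, Sec. VII discusses extensions, and Sec. VIII concludes.

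## II. Related Work

Dughmi and Roughgarden [2] convert any FPTAS for a packing problem into a truthful-in-expectation FPTAS. For covering problems they obtain an additive guarantee, and observe that an MIDR algorithm with finite ratio must optimize exactly. Zhou *et al.* [1] bring this perturbation method to demand response. When each agent makes a single offer, monotone algorithms give a truthful FPTAS [5], [6]. Minooei and Swamy [7] give truthful mechanisms for multidimensional facility location and vertex cover. None of these works bounds the power of general truthful-in-expectation auctions.

Our domain is that of a two-bidder multi-unit auction in which all units are allocated, with cost replacing welfare as the objective. For welfare, deterministic truthful auctions that allocate all units cannot efficiently beat ratio 2 [8], [9]. Dobzinski and Dughmi [3] prove a similar bound for universally truthful auctions in a restricted multi-unit setting. They also give a truthful-in-expectation FPTAS, and Vöcking [4] gives a universally truthful approximation scheme. Both schemes may leave units unallocated. The lower bounds rest on characterizations of deterministic mechanisms, and do not apply to truthfulness in expectation. Table I summarizes the comparison.

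| | Objective | Bids | Exact balance | Auctions | Result |
|---|---|---|---|---|---|
| this work | cost | curves | yes | all truthful in expectation | no efficient bounded ratio |
| [1] | cost | one offer | no | MIDR | additive FPTAS |
| [2] | cost | additive | no | MIDR | finite ratio forces exactness |
| [5], [6] | cost | one offer | no | deterministic | FPTAS |
| [8], [9] | welfare | curves | yes | deterministic | no efficient ratio below 2 |
| [3] | welfare | curves | no | MIDR | FPTAS |

TABLE I. Comparison between earlier results and this work.

Separations between truthful and non-truthful algorithms are known for auctions of heterogeneous items. Dughmi and Vondrák [10] treat truthfulness in expectation with value queries, building on Dobzinski's direct hardness approach [11]. Assadi *et al.* [12] prove a communication separation for deterministic truthful mechanisms. We share with [10], [11] the idea of avoiding a full characterization. To our knowledge, ours is the first such separation for all truthful-in-expectation auctions in a multi-unit domain.

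We use the standard description of truthfulness by convex potentials [13]. With two agents it leads to the ultrahyperbolic equation of John [14]. Analytic arguments have also recently given a tight lower bound for truthful-in-expectation scheduling [15], a result about makespan rather than communication.

## III. System Model and Preliminaries

A *dispatch* is an integer $j\in\{0,\dots,D\}$. Agent 1 supplies units $1,\dots,j$, and agent 2 supplies units $j+1,\dots,D$. Unit $k$ costs $a_k\ge0$ for agent 1 and $b_k\ge0$ for agent 2. The two costs are
$$A_j=\sum_{k\le j}a_k,\qquad B_j=\sum_{k>j}b_k .$$
Every pair of nondecreasing curves that vanish at zero supply has this form. Let $OPT=\min_j(A_j+B_j)$, and write $|a|=\sum_k a_k$.

An auction maps every pair $(a,b)$ of nonnegative rational vectors to a random dispatch $j$ and to payments with finite expectations. Put $y_k(a,b)=\Pr[j\ge k]$. The expected costs of the agents are $a\cdot y$ and $b\cdot(\vec1-y)$.

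**Definition (Truthfulness):** An auction is *truthful in expectation* if each agent maximizes its expected payment minus expected cost by reporting its true curve, whatever the other agent reports. It is *universally truthful* if this holds for every outcome of its coins.

**Definition (Approximation ratio):** An auction has *ratio* $\rho\ge1$ if, for all bids,
$$a\cdot y+b\cdot(\vec1-y)\le\rho\cdot OPT. \tag{1}$$

Since $OPT\le\min(|a|,|b|)$, inequality (1) implies
$$a_k\,y_k\le\rho|b|,\qquad b_k(1-y_k)\le\rho|a|. \tag{2}$$

**Definition (Communication):** A protocol *implements* an auction if it samples the dispatch from the auction's distribution. Each agent knows only its own curve. The protocol may use public and private coins, and its transcript and public coins determine the dispatch. We count the expected number of bits exchanged. Payments need not be computed.

Without incentives the problem is easy. Suppose all $A_j,B_j$ are integers below $2^\beta$. For each threshold $0,1,1+\epsilon,(1+\epsilon)^2,\dots$, agent 1 announces the largest $j$ with $A_j$ at most that threshold. Agent 2 picks the announcement that minimizes the threshold plus $B_j$. This gives ratio $1+\epsilon$ with $O(\beta\log D/\epsilon)$ bits.

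Throughout Secs. III–V, we fix a truthful-in-expectation auction with finite ratio $\rho$.

**Lemma 1:** The rule $y$ extends to all nonnegative real bids so that the following hold.

(i) We have $1\ge y_1\ge\dots\ge y_D\ge0$, and (1) holds.

(ii) There are concave functions $U(\cdot\,;b)$ and $V(\cdot\,;a)$ that vanish at the origin and are 1-Lipschitz in each coordinate. The vector $y(a,b)$ is a supergradient of $U(\cdot\,;b)$ at $a$, and $\vec1-y(a,b)$ is a supergradient of $V(\cdot\,;a)$ at $b$.

(iii) If any set of coordinates other than $a_k,b_k$ is held fixed, $y_k$ is Lebesgue measurable in the remaining ones.

*Proof:* For rational bids, let $U$ be agent 1's expected cost minus its expected payment, normalized so that $U(0;b)=0$. Truthfulness says that
$$U(a';b)\le U(a;b)+y(a,b)\cdot(a'-a).$$
Define $V$ likewise. For real bids, round all coordinates up to multiples of $1/n!$, and take the limits of $y,U,V$ along one fixed free ultrafilter on the indices $n$. This changes nothing at rational bids. The inequalities in (i) and the supergradient inequalities pass to the limit, and the latter imply concavity and the Lipschitz bounds.

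For (iii), let $I(a,b)=U(a;b)-U((0,a_{-k});b)$. It is the integral of the monotone function $y_k$ along coordinate $a_k$, and hence a limit of Riemann sums. For fixed $a$, the function $y_k(a,\cdot)$ equals $1-\partial V/\partial b_k$ almost everywhere, so it is measurable. Thus $I$ is measurable in $b$ and continuous in $a$, and therefore jointly measurable. Finally, $y_k=\partial I/\partial a_k$ almost everywhere. □

**Lemma 2:** Let $d,e$ be functions of the dispatch with $\max e-\min e\le\eta$. Suppose one agent's reported cost changes by $\kappa(d+e)$ plus a constant, where $\kappa>0$. Then $E[d(j)]$ increases by at most $\eta$.

*Proof:* Adding the supergradient inequalities at the old and the new bid shows that $E[d+e]$ does not increase. □

## IV. The Kink Inequality

Let $m=\lfloor D/2\rfloor$, and call $i=\lfloor j/2\rfloor$ the *level* of dispatch $j$. A profile is *paired* if $a_k=b_k=0$ for odd $k$, and $a_k,b_k>0$ for even $k$. In a paired profile, costs depend only on the level. For $1\le i\le m-1$, let $x_i=y_{2i}-y_{2i+2}$ be the probability of level $i$, and put
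$$\theta_i^+=\min_{l\le 2i,\ l\text{ even}}\frac{b_l}{a_l},\qquad 
\theta_i^-=\max_{l>2i,\ l\text{ even}}\frac{b_l}{a_l}.$$
Level $i$ is a *kink* if $\theta_i^+>\theta_i^-$.

**Theorem 1:** For almost every paired profile $(a,b)$ and every $1\le i\le m-1$,
$$\int_0^\infty x_i(a,\lambda b)\,\frac{d\lambda}{\lambda}\ \ge\ \ln\frac{\theta_i^+}{\theta_i^-}. \tag{3}$$

At a kink, VCG satisfies (3) with equality. The right side does not depend on $\rho$.

To prove the theorem, fix $i$ and let $k=2i+1$. We give the free unit $k$ small positive costs $a_k=s$ and $b_k=t$. Since $y_{k+1}\le y_k\le y_{k-1}$, any variation of $y_k$ with $t/s$ must fit inside the gap $x_i$. Sec. IV-A bounds this variation from below on a boundary face of the domain. Sec. IV-B transports the bound to the interior, and Sec. IV-C lets $s,t\to0$.

### A. The Boundary Face

**Lemma 3:** Suppose $a_l=0$ for all $l<k$, $b_l=0$ for all $l>k$, and $s,t>0$. Then
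$$W=\int_0^\infty\big(y_k(a,\lambda b)-\mathbf 1_{\lambda>1}\big)\frac{d\lambda}{\lambda}$$
converges. With all coordinates other than $t$ fixed, $W-\ln t$ agrees almost everywhere with a nondecreasing function of $t$.

*Proof:* Dispatch $k$ costs $s$, and dispatch $k-1$ costs $t$. By (1),
$$y_k(a,\lambda b)\le\frac{\rho\lambda t}{s},\qquad 1-y_k(a,\lambda b)\le\frac{\rho s}{\lambda t}. \tag{4}$$
This gives convergence.

Fix $a$. Let $v(t,z)$ be the value of $V(\cdot\,;a)$ at $(zb_1,\dots,zb_{k-1},t,0,\dots,0)$. The function $v$ is concave, and $\partial_tv=1-y_k$ almost everywhere. When $t=0$ the optimum is zero, so agent 2 has zero expected cost. Hence $v(0,z)$ is constant in $z$, and equals $0$. Integrating (4) in $t$ gives, uniformly in $z$,
$$t-\frac{\rho t^2}{2s}\le v(t,z)\le t,\qquad 0\le v(t,z)=O(\ln t)\ \text{ as }t\to\infty .$$
Therefore
$$Z(t,z)=t\ln t+\int_0^\infty\Big(\frac{v(\lambda t,\lambda z)}{\lambda}-t\,\mathbf 1_{\lambda<1}\Big)\frac{d\lambda}{\lambda}$$
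converges for $t,z>0$. It is concave in $z$.

Replacing $(t,z)$ by $(\mu t,\mu z)$ multiplies the integral by $\mu$ and then subtracts $\mu t\ln\mu$, as the substitution $\lambda\mapsto\lambda/\mu$ shows. Hence $Z(\mu t,\mu z)=\mu Z(t,z)$. It follows that $Z(t,1)=tZ(1,1/t)$ is the perspective of a concave function, and is concave in $t$. By Fubini's theorem, its derivative is $1+\ln t-W$ almost everywhere. □

### B. Transport to the Interior

For a set $R$ of even units, let $F_R$ be the following face of the domain:

◇ Unit $k$ has costs $s,t>0$. Every other odd unit is free for both agents.

◇ For $l\in R$, we set $a_l=0$ if $l<k$, and $b_l=0$ if $l>k$.

◇ The remaining costs of even units are positive, and form a vector $\xi$.

With $\theta=t/s$, define the open set
$$\Omega_R=\{(\theta,\xi):\ b_l>\theta a_l\text{ for even }l<k,\quad b_l<\theta a_l\text{ for even }l>k\}.$$

We average over the scale of agent 2's bid and over the scale of $(s,t)$. For $\Lambda>1$, let
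$$f_l(a,b)=\int_{1/\Lambda}^{\Lambda}y_l(a,\lambda b)\frac{d\lambda}{\lambda}.$$
Fix a smooth probability density $\chi$ supported in $[1,2]$, and let $\chi_T(s)=T^{-1}\chi(-T^{-1}\ln s)$. Then $\chi_T$ is supported in $s\le e^{-T}$, and
$$\int\chi_T\frac{ds}{s}=1,\qquad \int|\chi_T'|\,ds=O(1/T).$$
A *test function* is a smooth function with compact support. For a test function $\varphi(\theta,\xi)$, define on $F_R$
$$\bar f_l(\theta,\xi)=\int f_l(s,\theta s,\xi)\chi_T(s)\frac{ds}{s},\qquad
\langle\varphi\rangle_R=-\int\bar f_k\,\partial_\theta\varphi\ d\theta\,d\xi .$$

**Lemma 4:** For every $R$ and every test function $\varphi\ge0$ supported in $\Omega_R$, there is a constant $C$, independent of $\Lambda$, such that
$$\liminf_{T\to\infty}\ \langle\varphi\rangle_R\ \ge\ \int\frac{\varphi}{\theta}\,d\theta\,d\xi-\frac C\Lambda .$$

*Proof:* We use downward induction on $R$.

*Base case.* If $R$ contains all even units, Lemma 3 applies on $F_R$. By (4),
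$$|f_k-W-\ln\Lambda|\le\rho(\theta+1/\theta)/\Lambda .$$
For fixed $s$ and $\xi$, the function $W-\ln\theta$ is nondecreasing in $\theta$ outside a null set. Hence $-\int W\partial_\theta\varphi\,d\theta\ge\int\varphi\,d\theta/\theta$. Constants integrate to zero against $\partial_\theta\varphi$, so the bound holds for every $T$.

*An identity.* Now take an even $l\notin R$, and write $(p,q)=(a_l,b_l)$. Let $\Psi(s,t,\xi)$ be a test function on $F_R$ whose support may also meet the boundary $p=0$ or the boundary $q=0$. Subscripts on test functions denote derivatives. We claim that
$$\int y_k\Psi_{tp}+\int_{p=0}y_k\Psi_t\ =\ \int y_l\Psi_{st}\ =\ \int y_k\Psi_{sq}+\int_{q=0}y_k\Psi_s . \tag{5}$$

For the first equality, fix all variables except $s,p$. By Lemma 1, $\partial_sU=y_k$ and $\partial_pU=y_l$ almost everywhere on each line in the respective direction, including the line $p=0$. Integration by parts gives
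$$\int y_k\Psi_{tp}=-\int U\Psi_{stp}=\int y_l\Psi_{st}+\int_{p=0}U\Psi_{st}=\int y_l\Psi_{st}-\int_{p=0}y_k\Psi_t .$$
The second equality is the same computation in $t,q$ with the function $|b|-V$, whose gradient is $y$. This is where exact balance enters: the same vector $y$ is a gradient for both agents.

The rule $y(a,\lambda b)$ has potentials $U(a;\lambda b)$ and $V(\lambda b;a)/\lambda$, so it also satisfies (5). Integrating over $\lambda$, we may replace $y$ by $f$ in (5).

Take $\Psi=\chi_T(s)\,\psi(t/s,\xi)/s$. Then $ds\,dt=s\,ds\,d\theta$, and
$$\Psi_t=\frac{\chi_T\psi_\theta}{s^2},\qquad \Psi_s=-\frac{\chi_T\,(\theta\psi)_\theta}{s^2}+\frac{\chi_T'\psi}{s}.$$
Since $0\le f_k\le2\ln\Lambda$, the terms containing $\chi_T'$ contribute $O(1/T)$ for fixed $\Lambda$ and $\psi$. The outer equality in (5) becomes
$$\big\langle-(\psi_p+\theta\psi_q)\big\rangle_R=\big\langle\psi|_{p=0}\big\rangle+\big\langle\theta\psi|_{q=0}\big\rangle+O(1/T), \tag{6}$$
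where the brackets on the right are taken on the respective boundary faces.

*Induction step.* Suppressing the other coordinates of $\xi$, choose
$$\psi(\theta,p,q)=\int_0^\infty\varphi(\theta,p+h,q+\theta h)\,dh,\qquad p,q\ge0.$$
This function is smooth and nonnegative, has compact support, and satisfies $\psi_p+\theta\psi_q=-\varphi$.

If $l<k$, then $q-\theta p$ is bounded below by a positive constant on the support of $\varphi$, and hence on that of $\psi$. So $\psi|_{q=0}=0$, and we put $\varphi^*=\psi|_{p=0}$. If $l>k$, then similarly $\psi|_{p=0}=0$, and we put $\varphi^*=\theta\psi|_{q=0}$.

In both cases $\varphi^*\ge0$ is a test function supported in $\Omega_{R\cup\{l\}}$. A linear change of variables shows that, for every $\theta$, the functions $\varphi^*$ and $\varphi$ have the same integral over their remaining variables. By (6),
$$\langle\varphi\rangle_R=\langle\varphi^*\rangle_{R\cup\{l\}}+O(1/T),$$
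and the induction hypothesis finishes the proof. □

### C. Proof of Theorem 1

Work on $F_\emptyset$, where $\xi$ describes a paired profile. Fix $0<\theta_1<\theta_2$. Let $g(\xi)\ge0$ be a test function supported in the open set
$$O=\{\xi:\ \theta_i^-<\theta_1,\ \theta_2<\theta_i^+\}.$$
Let $h(\theta)$ be a test function supported in $(\theta_1,\theta_2)$ that rises monotonically from 0 to 1 and then falls monotonically to 0. Then $\varphi=hg$ is supported in $\Omega_\emptyset$. The positive and negative parts $(h')^+$ and $(h')^-$ both have integral 1. Since $f_{k+1}\le f_k\le f_{k-1}$,
$$\langle\varphi\rangle_\emptyset\le\int\bar f_{k-1}\,(h')^-g-\int\bar f_{k+1}\,(h')^+g . \tag{7}$$

For $l=k\pm1$, integration by parts in $a_l$ and the Lipschitz bound on $U$ give
$$\Big|\int\big(y_l(s,t,\xi)-y_l(0,t,\xi)\big)g\,d\xi\Big|\le s\,\|\partial_{a_l}g\|_1 .$$
In the same way, using $V$, replacing $t$ by 0 changes the integral by at most $t\|\partial_{b_l}g\|_1$. These bounds also hold for each rule $y(a,\lambda b)$. As $T\to\infty$, the right side of (7) therefore tends to
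$$\int g(\xi)\int_{1/\Lambda}^{\Lambda}x_i(a,\lambda b)\frac{d\lambda}{\lambda}\,d\xi .$$

Apply Lemma 4, let $\Lambda\to\infty$, and then let $h$ increase to the indicator of $(\theta_1,\theta_2)$. We obtain
$$\int g(\xi)\int_0^\infty x_i(a,\lambda b)\frac{d\lambda}{\lambda}\,d\xi\ \ge\ \ln\frac{\theta_2}{\theta_1}\int g .$$
So the left side of (3) is at least $\ln(\theta_2/\theta_1)$ almost everywhere on $O$. Taking all rational pairs $\theta_1<\theta_2$ proves (3) at kinks. At other levels its right side is nonpositive. □

## V. The Communication Lower Bound

We reduce from *unique disjointness*. Two players hold sets $X,Y\subseteq\{0,\dots,N-1\}$ with $|X\cap Y|\le1$. Every public-coin protocol that decides whether $X\cap Y=\emptyset$ with error at most $1/3$ uses $\Omega(N)$ bits [16], [17].

### A. The Hard Instances

Let $L=\ln(100\rho D)>4$, and assume $m\ge40L$. Put
$$N=\Big\lfloor\sqrt{\frac{m}{40L}}\Big\rfloor,\qquad \gamma=\frac1{4N^2},\qquad G(\tau)=\frac{4000}{\gamma}\,e^{\gamma(m+1-\tau)} .$$
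Then $10L\le\gamma m\le40L$, and $G'(\tau)\le-4000$ for $\tau\le m+1$. Let $H=G(-1)$, let $S$ be an integer in $[2\rho H,3\rho H]$, and let $\Gamma=\rho Sm$. Since $N^2\le m/160$, we have $H\le200me^{\gamma m}$, and so
$$\ln\Gamma\le\gamma m+2L . \tag{8}$$

We describe a paired profile by the agents' costs $P_i,Q_i$ at levels $i=0,\dots,m$, up to additive constants. Thus $a_{2i}=P_i-P_{i-1}$ and $b_{2i}=Q_{i-1}-Q_i$.

Let $u_i=0$ if $(i\bmod N)\in X$, and $u_i=1$ otherwise. Define $v_i$ from $Y$ in the same way. Put $\tau_i=i-v_i/2$ and $d_i=u_i+v_i$. The players draw a public $\lambda\in[1,\Gamma]$ with $\ln\lambda$ uniform, and bid
$$P_i=S(2i+u_i),\qquad Q_i=\text{an integer within 1 of }\lambda G(\tau_i). \tag{9}$$
The sequence $P$ is increasing and $Q$ is decreasing. Each player can form its own bid, and all costs are integers with $O(L)$ bits. A level with $d_i=0$ reveals an element of $X\cap Y$.

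### B. The Auction Finds the Intersection

**Lemma 5:** If $|X\cap Y|=1$, then on the bids (9) the auction selects a level with $d_i=0$ with probability at least $1/4$.

*Proof:* Let $J$ be the set of all integers congruent modulo $N$ to the common element. Then $d_i=0$ exactly when $i\in J$. We build a reference profile with kinks at $J$, apply Theorem 1 to it, and move to (9) by Lemma 2. The reference profile is used only in the analysis.

*The reference profile.* Put $Q_i^0=G(\tau_i)-20d_i$. Then $Q_i^0=G(\tau_i+\sigma_i)$ with $0\le\sigma_i\le1/100$, and $Q_i^0=G(i)$ for $i\in J$.

The inverse function $G^{-1}$ is convex, with second derivative $1/(\gamma z^2)$ at $z$. Let $\ell$ be its piecewise linear interpolation at the nodes $G(n)$, $n\in J$. Since $\gamma N\le1/4$, the usual bound on the interpolation error gives
$$0\le\ell-G^{-1}\le\frac{(e^{\gamma N}-1)^2}{8\gamma}\le\frac{\gamma N^2}{5}=\frac1{20}.$$
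Put $P_i^0=2S\,\ell(Q_i^0)$. Then
$$P_i-P_i^0=S(d_i+e_i),\qquad Q_i-\lambda Q_i^0=20\lambda(d_i+e_i'), \tag{10}$$
where $e_i\in[-0.12,0]$ and $e_i'\in[-0.05,0.05]$. The paired profile $(a,b)$ given by $(P^0,Q^0)$ satisfies, for all even $l$,
$$S/2<a_l<4S,\qquad b_l>4,\qquad |b|<H . \tag{11}$$

For $n\in J$ and $n<i\le n+N$ with $1\le i\le m$, both $Q^0_{i-1}$ and $Q^0_i$ lie in $[G(n+N),G(n)]$. Hence
$$\frac{b_{2i}}{a_{2i}}=\frac{G(n)-G(n+N)}{2SN}.$$
This ratio falls by the factor $e^{\gamma N}$ from one block to the next. So every level in $J'=J\cap[1,m-1]$ is a kink with $\ln(\theta_i^+/\theta_i^-)=\gamma N$. As $|J'|\ge m/N-1$,
$$\sum_{i\in J'}\ln\frac{\theta_i^+}{\theta_i^-}>\gamma m-1 . \tag{12}$$

Theorem 1 holds on a dense set of paired profiles. We may therefore perturb the reference profile, independently of $\lambda$, so that (3) holds at it. A sufficiently small perturbation preserves the strict inequalities (11) and (12). It also preserves (10), with error terms $e,e'$ whose ranges have total length at most $1/4$.

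*The probability of the kinks.* Let $\pi(\lambda)=\sum_{i\in J'}x_i(a,\lambda b)$. By (3) and (12), $\int_0^\infty\pi\,d\lambda/\lambda\ge\gamma m-1$. By (2) and (11),
$$\pi(\lambda)\le y_2(a,\lambda b)\le\frac{\rho\lambda H}{S/2}\le\lambda,\qquad
\pi(\lambda)\le1-y_{2m}(a,\lambda b)\le\frac{4\rho Sm}{4\lambda}=\frac\Gamma\lambda .$$
The ranges $\lambda<1$ and $\lambda>\Gamma$ thus contribute at most 1 each to the integral. By (8) and $\gamma m\ge10L$,
$$E_\lambda[\pi(\lambda)]\ge\frac{\gamma m-3}{\gamma m+2L}\ge\frac34 .$$
Since $d\le2$, we have $E[d]\le1/2$ on the bids $(P^0,\lambda Q^0)$.

*Moving to the actual bids.* For each $\lambda$, change first one bid and then the other. By (10) and Lemma 2, $E[d]\le1/2+1/4$ on the bids (9). Since $d$ is a nonnegative integer, $\Pr[d=0]\ge1/4$. □

**Theorem 2:** There are absolute constants $c,C>0$ with the following property. Let $\rho\ge1$ and $D\ge C\ln(100\rho D)$. Consider a two-agent auction with exact balance that is truthful in expectation and has ratio $\rho$ on all rational nondecreasing cost curves. Every protocol that implements it exchanges at least
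$$c\sqrt{D/\log(\rho D)}$$
bits in expectation on some instance whose costs are $O(\log(\rho D))$-bit integers.

*Proof:* Suppose the protocol uses at most $K$ bits in expectation on all instances (9). The players run it on these bids, and abort if it exceeds $8K$ bits. If it returns level $i$, they exchange $u_i$ and $v_i$, and report an intersection when both are zero.

They never report a false intersection. By Lemma 5 and Markov's inequality, they find a unique intersection with probability at least $1/4-1/8$. Nine independent repetitions solve unique disjointness with error $(7/8)^9<1/3$. Hence $9(8K+2)=\Omega(N)$. For $C$ large enough, this gives $K=\Omega(N)=\Omega(\sqrt{D/L})$. □

## VI. A Matching Truthful Auction

We now show that the exponent $1/2$ cannot be improved. Algorithm 1 is a weighted VCG auction with a random weight, a device related to the randomly biased mechanism of Nisan and Ronen [18]. It finds its exact optimum by best-first branch and bound, in the style of Shubert [19]. Our contribution is the bound on the number of queries. Let $0<\epsilon\le1$, and write $\Phi_w(j)=A_j+wB_j$.

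**Algorithm 1** A Randomly Weighted Auction

```
Input: D, ε, and value queries to A and B
Output: a dispatch j and payments
1: Draw w uniformly from {1 + εn/D : n = 1, ..., D};
2: Query A and B at 0 and D; start with the interval [0, D];
3: while some current interval [p, q] with q ≥ p + 2 has
      A_p + w·B_q below every queried value of Φ_w do
4:    Choose such an interval with the least A_p + w·B_q;
5:    Query A and B at ⌊(p + q)/2⌋, and split the interval there;
6: end while
7: Return a queried j that minimizes Φ_w;
8: Pay w(B_0 − B_j) to agent 1 and (A_D − A_j)/w to agent 2.
```

**Theorem 3:** Algorithm 1 keeps exact balance, is universally truthful, gives truthful agents nonnegative utility, and always has social cost at most $(1+\epsilon)OPT$. If all $A_j,B_j$ are integers below $2^\beta$, it makes $O(\sqrt{\beta D/\epsilon})$ value queries in expectation, each answered with $\beta$ bits.

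*Proof:* The number $A_p+wB_q$ is a lower bound on $\Phi_w$ over $[p,q]$. So the algorithm returns a global minimizer of $\Phi_w$. Denote the minimum by $\Phi_w^*$. The social cost is at most $\Phi_w^*\le(1+\epsilon)OPT$.

Evaluated at the agent's own true curve, the utilities are $wB_0-\Phi_w(j)$ and $(A_D-\Phi_w(j))/w$. Truthful reporting maximizes each of them. Comparison with $j=0$ and $j=D$ shows that they are nonnegative.

We next count the splits. A split interval has $A_p+wB_q\le\Phi_w^*$. This follows from line 3 if a minimizer has been queried. Otherwise an eligible interval contains a minimizer, and it follows from line 4. Line 3 also gives $B_p>B_q$. Therefore every split interval satisfies
$$B_p-B_q\ge1,\qquad \Phi_w(p)\le\Phi_w^*+2(B_p-B_q). \tag{13}$$

Fix a depth $r$ in the full bisection tree of $[0,D]$, and a number $\eta\in\{1,2,\dots,2^{\beta-1}\}$. Consider the intervals at that depth with $\eta\le B_p-B_q<2\eta$. Suppose there are $n\ge1$ of them, with left endpoints $p_1<\dots<p_n$. For $\nu<\nu'$ we have $B_{p_\nu}-B_{p_{\nu'}}\ge\eta(\nu'-\nu)$.

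Suppose interval $\nu'$ is split at weight $w'$, and interval $\nu<\nu'$ is split at weight $w>w'$. By (13),
$$\Phi_w(p_\nu)-\Phi_w(p_{\nu'})\le4\eta,\qquad \Phi_{w'}(p_{\nu'})-\Phi_{w'}(p_\nu)\le4\eta .$$
Adding these inequalities gives
$$(w-w')(\nu'-\nu)\le8 . \tag{14}$$

Let $M(w)$ be the largest index split at any possible weight at most $w$, or 0 if there is none. Choose a multiple $\Delta$ of $\epsilon/D$ in $[\sqrt{\epsilon/n},2\sqrt{\epsilon/n}]$. One exists because $n\le D$. By (14), every index split at $w$ lies between $M(w-\Delta)-8/\Delta$ and $M(w)$. The function $M$ is nondecreasing with values in $[0,n]$, so telescoping gives $E[M(w)-M(w-\Delta)]\le n\Delta/\epsilon$. The expected number of splits in this class is at most
$$n\Delta/\epsilon+8/\Delta+1\le11\sqrt{n/\epsilon}.$$

Depth $r$ has at most $2^r$ intervals in $\beta$ classes. By the Cauchy–Schwarz inequality, it contributes at most $11\sqrt{\beta2^r/\epsilon}$ expected splits. Only depths with $2^r<D$ contain splits, and summing over them completes the proof. □

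## VII. Extensions and Discussions

### A. Succinct Cost Curves

The obstruction remains when each agent submits its whole curve as a Boolean circuit.

**Corollary 1:** Unless NP = RP, no auction for two agents with exact balance and circuit-encoded rational nondecreasing curves is truthful in expectation, runs in expected polynomial time, and has ratio $2^{\mathrm{poly}(\log D)}$.

*Proof:* Take a formula on $n$ variables with at most one satisfying assignment, and let $D=2^{3n}$. Then $L=\mathrm{poly}(n)$, and $N\ge2^n$ for large $n$. Let $X$ encode the satisfying assignments, and let $Y=\{0,\dots,N-1\}$. Circuits for the bids (9) can be built in polynomial time, using polynomially many bits of $\lambda$.

The auction may depend on how a curve is encoded. We therefore define $y$ by encoding each rational curve as a full table. The last step of Lemma 5 then changes a table into a small circuit. This is valid because truthfulness compares any two reports, and its inequalities survive the limit in Lemma 1.

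The auction thus finds the satisfying assignment, if there is one, with probability at least $1/4$. A randomized polynomial-time algorithm that finds unique satisfying assignments implies NP = RP [20]. □

### B. Scope of the Lower Bound

Theorem 2 applies to any auction format for a variable number of agents that includes the two-agent case. Two of its assumptions are used in an essential way.

The first is exact balance, which gives identity (5). If the grid may buy a surplus, as it may in [1], the two agents' allocations need not determine each other. Our proof does not cover that case.

The second is that truthfulness and the ratio hold for all rational curves. The hard instances have short integer costs, but the proof of Theorem 1 examines bids with arbitrarily small marginal costs. We make no claim about auctions that accept only a fixed finite grid of bids.

## VIII. Conclusions

For two agents with nondecreasing cost curves and exact balance, truthfulness raises the communication needed for a bounded approximation ratio from polylogarithmic in $D$ to about $\sqrt D$. This holds for every truthful-in-expectation auction, and a randomly weighted VCG auction meets the bound with ratio $1+\epsilon$, up to factors polynomial in the bit length and $1/\epsilon$. An efficient truthful demand response auction must therefore restrict its bids, relax exact balance, or give up a multiplicative guarantee. Whether the kink inequality has a counterpart for heterogeneous goods is an open question.
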